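# Competition in the Synaptic Filter: a balance law and its converse

Claude

*Autonomous unpublished manuscript*

## Abstract

The Synaptic Filter of Jegminat and Pfister attributes heterosynaptic plasticity to correlations between uncertain weights. These correlations are negative for two weights, and were expected to remain so for more. Here, we ask which correlation matrices non-negative inputs can produce. We prove that, once every synapse has received a spike, the covariance is a positive diagonal matrix plus a positive semidefinite matrix whose kernel is spanned by a positive vector. Each learning step therefore consists of a local change and a redistribution that conserves a positively weighted sum of the weights, with time-dependent coefficients. Conversely, without a bias and with sufficiently slow drift, finite spike trains approximate every correlation matrix of this form. In that regime, a pattern of non-zero correlations occurs exactly when its negative pairs form a connected graph. For frozen synaptic weights and a fluctuating bias, the law is guaranteed among the synapses alone exactly when the bias is at least as fast as the membrane. Finally, with three or more weights, the exact Bayesian posterior takes every strict sign pattern for suitable parameters and spike trains. The law is thus a property of Gaussian filtering.

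## Significance statement

Models of plasticity usually impose a synaptic budget by hand. We show that a weighted, instantaneous budget is implicit in the Synaptic Filter. For slow drift and no bias, it is the only restriction on weight correlations, up to approximation. The budget permits some synapses to cooperate, and it yields an experimental prediction that involves the time scale of neuronal excitability.

## 1 Introduction

Plasticity at one synapse is often accompanied by changes of the opposite sign at others. Royer and Paré (2003) found that these changes can nearly conserve the total synaptic weight. Such competition stabilises Hebbian learning, and models commonly include it as an explicit constraint (Miller and MacKay, 1994).

Bayesian learning offers another source of competition. Weights that are active together explain the same observations, so their estimates become anticorrelated (Dayan and Kakade, 2000). Jegminat and Pfister (2020) developed this idea for a spiking neuron with drifting weights (see also Jegminat et al., 2022). Their learning rule, the Synaptic Filter, reproduces the opposite signs of homo- and heterosynaptic plasticity. They proved negativity of the correlations for two weights, and for any number of weights under constant input. For time-varying input they gave numerical evidence and a heuristic argument.

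However, pairwise negativity fails with three weights, because two synapses that compete with a third can cooperate with each other. For static weights, the possible signs are understood. The precision matrix is then entrywise non-negative, and the negative entries of its inverse form a connected graph whenever the matrix is irreducible (Fiedler, 2015; Roy and Xue, 2019; Shaked-Monderer, 2023). These results do not apply to filtering, because drift destroys the non-negativity of the precision matrix.

Here, we identify the form of competition that survives drift and call it balance. We show that for slow drift and no bias, balance determines the attainable correlation matrices up to closure, including their magnitudes. We then examine two limits of the law. A slow bias can take over the compensating role of the other synapses, and the exact posterior need not be balanced at all.

## 2 Results

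### 2.1 The Synaptic Filter

The hidden weights $w_t\in\mathbb R^d$, $d\ge2$, are independent Ornstein–Uhlenbeck (OU) processes with mean $\mu_{\rm ou}$, time constants $\tau_i$ and equilibrium variances $\sigma_i^2>0$. The activation $x_{t,i}$ starts at zero, jumps by one at each spike of input $i$, and decays with time constant $\tau_{\rm m}$. A bias is a weight whose activation is always one. The output spike train $y_t$ is Poisson with rate $g_0\exp(\beta w_t^\top x_t)$, where $g_0,\beta>0$. All spike trains are finite on bounded intervals.

The Synaptic Filter approximates the posterior by $\mathcal N(\mu_t,\Sigma_t)$, with

$$\dot\mu=\beta\Sigma x\,(y-\gamma)-A(\mu-\mu_{\rm ou}),\tag{1}$$

$$\dot\Sigma=-\Sigma C\Sigma-A\Sigma-\Sigma A+Q.\tag{2}$$

Here $A=\operatorname{diag}(1/\tau_i)$, $Q=\operatorname{diag}(2\sigma_i^2/\tau_i)$, and

$$C=\beta^2\gamma\,xx^\top,\qquad \gamma=g_0\exp\!\left(\beta\mu^\top x+\tfrac12\beta^2x^\top\Sigma x\right).$$

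The initial covariance is diagonal and positive definite. A weight with $\tau_i=\infty$ is called *frozen*. The *standard model* has no bias, $\tau_i=\tau_{\rm ou}$, $\sigma_i=1$ and $\mu_{\rm ou}=0$, and starts from $\mathcal N(0,I)$.

By Equation (1), input at synapse $i$ changes weight $j$ in proportion to $\Sigma_{ij}$. Negative entries therefore describe competition, and positive entries describe cooperation.

Both signs occur. In the standard model with three frozen weights, stimulate synapses 1 and 3 together, and much later synapses 2 and 3. In the limit of a long interval,

$$\Sigma^{-1}=I+J(e_1+e_3)(e_1+e_3)^\top+J'(e_2+e_3)(e_2+e_3)^\top$$

with $J,J'>0$. This gives $\Sigma_{12}=JJ'\det\Sigma>0$.

### 2.2 The Synaptic Filter obeys a balance law

We call a matrix $\Sigma$ **balanced** if

$$\Sigma=D+R,\qquad R\succeq0,\qquad \ker R=\mathbb R\ell,\tag{3}$$

where $D$ is a positive definite diagonal matrix and all entries of the *budget vector* $\ell$ are positive. Thus, the uncertainty consists of independent noise plus fluctuations that keep $\ell^\top w$ fixed. Rescaling the weights by positive factors preserves balance, so balance is a property of the correlation matrix.

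**Theorem 1.** *Let $\Sigma$ solve Equation (2), where $C_s$ is any measurable, locally bounded family of positive semidefinite matrices with non-negative entries. If the graph with edges $\{i,j\}$ such that $\int_0^tC_{s,ij}\,ds>0$ is connected, then $\Sigma_t$ is balanced.*

For the Synaptic Filter, the graph is connected once every synapse has received a spike. A bias counts as one of the weights. If the graph is disconnected, $\Sigma_t$ is block diagonal and the theorem applies to each block. The proof (Section 4.1 in Materials and Methods) gives explicit equations for $D$ and $\ell$.

The theorem splits the learning term of Equation (1) in two. The part $\beta Dx(y-\gamma)$ changes only active synapses. The part $\beta Rx(y-\gamma)$ is orthogonal to $\ell$, so it redistributes weight within the current budget.

**Corollary 1.** *Let $\Sigma$ be balanced.*

*(a) For every $i$ there is $\rho_i\in(0,1)$ such that $\sum_{j\ne i}\ell_j\Sigma_{ji}=-\rho_i\,\ell_i\Sigma_{ii}$.*

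*(b) The pairs with $\Sigma_{ij}<0$ form a connected graph on all $d$ weights.*

*Proof.* Since $R\ell=0$, (a) holds with $\rho_i=R_{ii}/(D_{ii}+R_{ii})$. Here $R_{ii}>0$ because $e_i\notin\ker R$. For (b), divide the weights into two non-empty groups and split $\ell=\ell'+\ell''$ accordingly. Then $\ell'^\top\Sigma\ell''=-\ell'^\top R\ell'<0$, so a negative entry joins the groups. ∎

Part (a) says that the budget-weighted heterosynaptic response to input at one synapse opposes the homosynaptic change, and cancels less than all of it. The same $\ell$ works for every synapse.

### 2.3 For slow drift, balance is the only constraint

Theorem 1 uses neither the form of $\gamma$ nor the shape of the activation, so further constraints might be expected. For slow drift there are none, up to approximation.

**Theorem 2.** *Consider the standard model with any $\beta,g_0,\tau_{\rm m}>0$. Let $\Gamma$ be a balanced correlation matrix and $\eta>0$. For every sufficiently large finite $\tau_{\rm ou}$, there are finite input and output spike trains and a time at which the correlation matrix of the Synaptic Filter is within $\eta$ of $\Gamma$.*

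The protocol repeats $2(d-1)$ input patterns and ends with a silent pause (Section 4.2). The patterns write $R$ into the covariance, and the pause adds $D$.

**Corollary 2.** *In the standard model, with $\tau_{\rm ou}$ allowed to be large:*

*(a) A pattern of strictly positive and strictly negative correlations is attainable if and only if its negative pairs form a connected graph.*

*(b) The first $d-1$ weights can approximate any positive definite correlation matrix $\Gamma'$.*

*Proof.* A matrix without zero entries is not block diagonal, so necessity in (a) follows from Theorem 1 and Corollary 1. For sufficiency, let $L_-$ and $L_+$ be the graph Laplacians of the negative and positive pairs. For small $\epsilon>0$, the matrix $I+L_--\epsilon L_+$ has the required signs and is balanced with $\ell=\mathbf1$. For (b), let $B$ be the identity of size $d-1$ with the row $-\mathbf1^\top$ appended. For small $\epsilon>0$, the matrix $\epsilon I+B(\Gamma'-\epsilon I)B^\top$ is balanced and has leading block $\Gamma'$. Theorem 2 applies in both cases. ∎

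Drift is essential in Theorem 2. For example, $I+uu^\top$ with $u=(1,1,-1)^\top$ is balanced, with $D=\operatorname{diag}(\frac12,\frac12,\frac65)$ and $\ell=(2,2,5)^\top$. Its inverse has the entry $-\frac14$. Frozen weights, whose precision matrix is non-negative, cannot approach its correlation matrix.

### 2.4 The time scale of the bias decides whether synapses must compete

When a bias is present, Theorem 1 includes it in the budget. The bias might then absorb the whole compensation, leaving none to be observed at the synapses.

We study this question with frozen synaptic weights and a bias with finite time constant $\tau_{\rm b}$. This idealises the simulated experiments of Jegminat and Pfister, which are much shorter than the drift time of the synaptic weights. Let $S$ be the synaptic block of $\Sigma$.

**Theorem 3.** *Assume frozen synaptic weights and $0<\tau_{\rm b}<\infty$.*

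*(a) If $\tau_{\rm b}\le\tau_{\rm m}$, then for all spike trains $S$ is balanced after every synapse has received a spike.*

*(b) If $\tau_{\rm b}>\tau_{\rm m}$, take two synapses, fix any output spike train, and give synapse 1 a single spike at time 0. There is a finite lag $\Delta^*$ such that, if synapse 2 receives its first spike at a time $\Delta\ge\Delta^*$, then $S_{12}(t)>0$ for all $t>\Delta$. In particular, $S$ is not balanced.*

The proof is in Section 4.3. The original simulations used $\tau_{\rm b}=\tau_{\rm m}$, which is exactly the threshold. For any slower bias, the model predicts that sufficiently asynchronous preconditioning makes homo- and heterosynaptic plasticity agree in sign.

### 2.5 The exact posterior need not be balanced

Finally, we asked whether balance follows from Bayesian inference itself. Given output spikes at times $t_f\le T$, the exact posterior is the law of $w_T$ after the OU path measure is reweighted by

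$$\exp\Big(\sum_f\beta x_{t_f}^\top w_{t_f}-g_0\int_0^Te^{\beta x_s^\top w_s}\,ds\Big).\tag{4}$$

**Theorem 4.** *Consider the exact posterior of the standard model.*

*(a) If $d=2$, then $\operatorname{cov}(w_1,w_2)\le0$ for all parameters and spike trains.*

*(b) If $d\ge3$, then every pattern of strictly positive and strictly negative correlations occurs for some $\beta,\tau_{\rm m},\tau_{\rm ou}$ and some finite spike trains.*

In particular, three weights can all be positively correlated under the exact posterior, which the Synaptic Filter cannot reproduce for any input. The proof is in the Supplementary Information.

## 3 Discussion

Competition in the Synaptic Filter is collective. Individual pairs may cooperate, but once all synapses have been active, every proper group of weights has a competitor outside it. Theorem 1 relies only on Equation (2). It therefore also covers Kalman–Bucy filters with non-negative regressors and independent OU weights, as well as the sampling variant of the Synaptic Filter.

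The closest earlier result is that of Roy and Xue (2019), who extended work of Fiedler (2015). They characterised the sign patterns of inverses of irreducible, non-negative, positive definite matrices. Their Perron–Frobenius argument contains the frozen case of Theorem 1, with $D=\lambda_{\min}(\Sigma)I$. Shaked-Monderer (2023) extended the characterisation to zero entries and to completely positive matrices. Theorems 1 and 2 go further in three respects. They include drift, under which the precision matrix leaves these classes. They determine correlation matrices as well as signs. They also realise these matrices by spike trains in the nonlinear learning rule.

The results have limitations. The budget vector depends on time and is not unique, so the law does not conserve the unweighted total over a long experiment. Theorem 2 gives no bound on the length of the protocol. Theorem 3 assumes frozen synaptic weights. The construction in Theorem 4(b) uses extreme inputs and produces small correlations, so it does not contradict the reported accuracy of the Synaptic Filter under Poisson input. The range of correlation magnitudes available to the exact posterior remains open.

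## 4 Materials and Methods

### 4.1 Proof of the balance law

We combine two classical tools: the linear system associated with a Riccati equation (Reid, 1972), and the ground-state transform of a non-negative matrix. The key observation is that non-negative inputs make the linear system preserve positivity.

**The budget vector.** Choose $\ell_0$ with positive entries, put $p_0=\Sigma_0\ell_0$, and solve

$$\dot\ell=A\ell+Cp,\qquad \dot p=Q\ell-Ap.\tag{5}$$

All off-diagonal coefficients of this system are non-negative, so $\ell$ and $p$ keep positive entries. Equations (2) and (5) give

$$\tfrac{d}{dt}(\Sigma\ell-p)=-(A+\Sigma C)(\Sigma\ell-p),$$

and hence $\Sigma\ell=p$ at all times. Define

$$D=\operatorname{diag}(p_i/\ell_i),\qquad R=\Sigma-D.$$

Then $R_0=0$ and $R\ell=0$.

**Positivity of $R$.** Put $\hat C=\operatorname{diag}((Cp)_i/p_i)$ and $L=\hat C-C$. For every vector $\xi$,

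$$\xi^\top L\xi=\sum_{i<j}C_{ij}\,p_ip_j\Big(\frac{\xi_i}{p_i}-\frac{\xi_j}{p_j}\Big)^2\ge0.$$

By Equation (5), $\dot D=-D\hat CD-2AD+Q$. Subtracting this from Equation (2) yields

$$\dot R=-FR-RF^\top+DLD,\qquad F=A+\tfrac12(\Sigma+D)C.$$

Given any vector $u_t$, solve $\dot u=F^\top u$ backwards on $[0,t]$. Then $\frac{d}{ds}u^\top Ru=u^\top DLDu$, so

$$u_t^\top R_tu_t=\int_0^t\sum_{i<j}C_{ij}\,p_ip_j\Big(\frac{u_i}{\ell_i}-\frac{u_j}{\ell_j}\Big)^2ds.\tag{6}$$

Thus $R_t\succeq0$ for every $t$.

**The kernel of $R$.** Suppose that $R_tu_t=0$. The integrand in Equation (6) then vanishes almost everywhere. Hence $LDu=0$ almost everywhere, and $R_su_s=0$ for all $s\le t$. These two identities give

$$\dot u=Au+CDu=(A+\hat CD)u.$$

By Equation (5), $\ell$ solves the same diagonal system. Each ratio $u_i/\ell_i$ is therefore constant in time. Equation (6) forces these constants to agree along every edge of the graph. By connectedness, $u_t$ is a multiple of $\ell_t$. This proves Theorem 1. ∎

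### 4.2 Construction of the stimulation protocol

**Input patterns.** Write $\Gamma=D+R$ as in Equation (3), and set $R'=D^{-1/2}RD^{-1/2}$. The matrix $I+R'$ has correlation matrix $\Gamma$, and $\ker R'$ is spanned by a positive unit vector $\hat\ell$. Write the pseudo-inverse of $R'$ as $\sum_{j=1}^{d-1}f_jf_j^\top$. Then

$$\Big[\tfrac12\sum_{j,\pm}(s\hat\ell\pm f_j)(s\hat\ell\pm f_j)^\top\Big]^{-1}=R'+\frac{\hat\ell\hat\ell^\top}{(d-1)s^2}.$$

For large $s$, the vectors $s\hat\ell\pm f_j$ are positive. Approximating them by rational vectors, we obtain a positive definite matrix

$$M=\sum_{j=1}^{2(d-1)}\lambda_jk_jk_j^\top,\qquad \lambda_j>0,\quad k_j\in\mathbb N^d,$$

such that the correlation matrix of $I+M^{-1}$ is within $\eta/3$ of $\Gamma$.

**A single trial.** Freeze the weights for now. Let $\mathcal R$ be the closure of the set of states $(\mu,\Sigma,x)$ reachable with finitely many spikes at distinct times. Each spike acts continuously on the state, and the flow between spikes depends continuously on its initial condition. Hence $\mathcal R$ is invariant under finite protocols, including those with coincident spikes. All its states satisfy $\Sigma\preceq I$.

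Fix a non-zero $k\in\mathbb N^d$. We claim that, for positive definite $\Sigma$,

$$(0,\Sigma,0)\in\mathcal R\quad\Longrightarrow\quad\big(0,(\Sigma^{-1}+Jkk^\top)^{-1},0\big)\in\mathcal R\tag{7}$$

for some $J\in[J_-,J_+]$, where $0<J_-\le J_+<\infty$ do not depend on $\Sigma$.

Deliver $k_i$ spikes to each synapse $i$ at time 0, so that $x_t=ke^{-t/\tau_{\rm m}}$. Then

$$\Sigma_t^{-1}=\Sigma^{-1}+J_tkk^\top,\qquad J_t=\beta^2\int_0^t\gamma_se^{-2s/\tau_{\rm m}}ds.$$

Since $\Sigma_tk=\Sigma k/(1+J_tk^\top\Sigma k)$, the mean has the form $\mu_t=\alpha_t\Sigma k$, with

$$\dot\alpha=\phi\,(y-\gamma),\qquad \phi_t=\frac{\beta e^{-t/\tau_{\rm m}}}{1+J_tk^\top\Sigma k}.$$

Deliver an output spike whenever $\alpha_t$ reaches $-\phi_t$. This resets $\alpha$ to zero, so $-\phi_t\le\alpha_t\le0$ throughout. Consequently,

$$g_0e^{-\beta^2|k|^2}\le\gamma_t\le g_0e^{\beta^2|k|^2/2}.$$

On bounded intervals, $\phi$ is bounded away from zero and $\alpha$ decreases at a bounded rate, so the output spikes do not accumulate. As $t\to\infty$, both $\mu_t$ and $x_t$ tend to zero, and $J_t$ converges to a value between two positive constants independent of $\Sigma$. Since $\mathcal R$ is closed, Equation (7) follows.

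**Repeated trials.** For each $j$ in turn, repeat the trial with pattern $k_j$ until its accumulated $J$ first exceeds $N\lambda_j$. This gives a state $(0,\Sigma_N,0)\in\mathcal R$ with $\Sigma_N^{-1}=NM+O(1)$. Hence $N\Sigma_N\to M^{-1}$. Fix $N$ such that the correlation matrix of $I+N\Sigma_N$ is within $2\eta/3$ of $\Gamma$.

**The pause.** For any small $\epsilon>0$, some finite protocol reaches a state within $\epsilon$ of $(0,\Sigma_N,0)$. By continuity in $1/\tau_{\rm ou}$, it reaches a state within $2\epsilon$ for all sufficiently large $\tau_{\rm ou}$. Now deliver no spikes for a time $\frac12\tau_{\rm ou}\log(1+1/N)$.

During this pause, $|x_t|\le2\epsilon e^{-t/\tau_{\rm m}}$. As long as $|\mu|\le1$, the rate $\gamma$ is bounded and Equation (1) gives $|\mu|=O(\epsilon)$. This bound therefore persists throughout the pause. The observation term contributes $O(\epsilon^2)$ to $\Sigma$, uniformly in $\tau_{\rm ou}$. The final covariance is

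$$\frac{I+N\Sigma_N}{N+1}+O(\epsilon).$$

Choosing $\epsilon$ small proves Theorem 2. ∎

### 4.3 Elimination of the bias

Let $a=1/\tau_{\rm b}$, $b=1/\tau_{\rm m}$ and $c=\beta^2\gamma>0$, and let $q>0$ be the bias entry of $Q$. In this section, $x$ contains only the synaptic activations. Solutions exist for all times (Section 5.3).

As in the two-stage Kalman filter of Friedland (1969), write

$$\Sigma=\begin{pmatrix}v+r^\top Sr&r^\top S\\ Sr&S\end{pmatrix},\qquad z=x+r.$$

Here $v>0$ is the conditional variance of the bias, and initially $r=0$. Substitution into Equation (2) gives

$$\dot S=-c\,Szz^\top S,\qquad \dot r=-ar-cvz,\qquad \dot v=q-2av-cv^2.\tag{8}$$

The synapses thus behave like a filter without bias whose activation is $z$. This vector has the same jumps as $x$. Between jumps,

$$\dot z=-(a+cv)z+(a-b)x.\tag{9}$$

**Fast bias.** If $a\ge b$, Equation (9) shows that $z_i$ is zero before the first spike at synapse $i$ and positive afterwards. Theorem 1, with $A=Q=0$ and $C=czz^\top$, proves part (a).

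**Slow bias.** Let $\delta=b-a>0$ and $x_1=e^{-bt}$. Define

$$\zeta=-z_1/v,\qquad h=q\zeta-\delta x_1.$$

For $t>0$, Equations (8) and (9) give

$$\dot\zeta=a\zeta-h/v,\qquad \dot h=(a-q/v)h+(a+b)\delta x_1.\tag{10}$$

Initially $h<0$. Once $h$ reaches zero, it is positive at all later times, and so is $\zeta$.

We show that $h$ does reach zero. Otherwise $\dot\zeta>a\zeta$ for all $t$. If $\zeta$ were ever non-negative, it would grow without bound and make $h$ positive. Hence $\zeta<0$, that is, $z_1>0$ for all $t$. By Equation (8), $e^{at}r_1$ then decreases strictly from zero. For some $\epsilon>0$ and all large $t$, it follows that $z_1\le e^{-bt}-\epsilon e^{-at}<0$, a contradiction.

Let $\Delta^*$ be the first zero of $h$ when synapse 2 is silent. If synapse 2 first receives a spike at $\Delta\ge\Delta^*$, the earlier trajectory is unchanged. Equation (10) still holds, so $h>0$ and $\zeta>0$ after $\Delta$. Moreover,

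$$\dot r_2=-(a+cv)r_2-cvx_2,$$

so $r_2$ is zero up to $\Delta$ and negative afterwards. By Equation (8), $cz_1z_2=\zeta(\dot r_2+ar_2)$. Integrating by parts and using Equation (10), we obtain

$$(S_t^{-1})_{12}=\int_\Delta^tcz_1z_2\,ds=\zeta(t)\,r_2(t)+\int_\Delta^t\frac{h\,r_2}{v}\,ds<0.$$

Since $S$ is a positive definite $2\times2$ matrix, $S_{12}>0$. This proves Theorem 3. ∎

**Size of the lag.** For orientation only, treat $c$ as constant and $v$ as stationary, and put $\kappa=\sqrt{a^2+qc}$. Equation (10) then gives

$$\Delta^*=\frac1{b-\kappa}\log\frac{b^2-a^2}{\kappa^2-a^2}.$$

For $\tau_{\rm m}=25$ ms, $\tau_{\rm b}=100$ ms, unit equilibrium variance of the bias and $c=2$ Hz, this is about 130 ms.

## 5 Supplementary Information

Sections 5.1 and 5.2 prove the two parts of Theorem 4. Section 5.3 supplies the existence statement used in Section 4.3.

### 5.1 Two weights never cooperate under the exact posterior

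We use the following form of the FKG inequality (Karlin and Rinott, 1980). If a smooth positive density $f$ satisfies $\partial_i\partial_j\log f\ge0$ for all $i\ne j$, then square-integrable increasing functions have non-negative covariance.

Replace the integral in Equation (4) by a Riemann sum, on a grid containing $T$ and the output spike times. Use the values of $w_1$ and $-w_2$ on this grid as coordinates. The OU transitions contribute non-negative mixed derivatives to the log density, and the spike terms are linear. Each term of the Riemann sum contributes the mixed derivative

$$g_0\,\Delta s\,\beta^2x_1x_2\,e^{\beta x^\top w}\ge0.$$

Hence $\operatorname{cov}(w_{T,1},-w_{T,2})\ge0$. The OU paths are continuous and their supremum has all exponential moments. Dominated convergence therefore allows the mesh to tend to zero, which proves Theorem 4(a). ∎

### 5.2 Three or more weights can take any strict sign pattern

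#### Two operations generate the required posteriors

Starting from $\mathcal N(0,I)$, consider the following operations on the law of $w$.

- **Observation.** Reweight by $\exp(\chi^\top w-\kappa e^{\xi^\top w})$, where $\chi,\xi\in[0,\infty)^d$ and $\kappa\ge0$.
- **Drift.** Replace $w$ by $\sqrt\theta\,w+\sqrt{1-\theta}\,Z$, where $Z\sim\mathcal N(0,I)$ is independent and $0<\theta<1$.

Convergence of laws will mean convergence of the expectations of all continuous functions of at most exponential growth. Both operations are continuous in this sense. Let $\mathcal E$ be the closure of the laws that they generate. It is invariant under both.

Every law in $\mathcal E$ is a limit of exact posteriors. To see this, first allow piecewise constant activations. For an observation, hold $\beta x=\xi$ for a time $\kappa/g_0$ without output spikes. Then hold $\beta x=\chi$ for a vanishingly short interval with one output spike in its interior. For drift, hold $x=0$ for a time $\frac12\tau_{\rm ou}\log(1/\theta)$. Write $w_t=W_{t/\tau_{\rm ou}}$ for a fixed OU process $W$. After the constant factors from the pauses are cancelled, dominated convergence in Equation (4) gives any finite sequence of operations as $\tau_{\rm ou}\to\infty$.

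Next, fix $\tau_{\rm ou}$ and the piecewise constant protocol. Replace each level $\beta x_i=\xi_i$ by a regular spike train of rate $\xi_i/(\beta\tau_{\rm m})$. As $\beta,\tau_{\rm m}\to0$, the resulting $\beta x$ stays bounded and converges away from the switching times. Dominated convergence applies again.

It therefore suffices to find the prescribed strict signs in $\mathcal E$. Two limits of observations will be useful. For $\xi\in[0,\infty)^d$,

$$\exp\!\big[-\kappa\epsilon^{-2}(e^{\epsilon\xi^\top w}-1-\epsilon\xi^\top w)\big]\longrightarrow e^{-\kappa(\xi^\top w)^2/2}\qquad(\epsilon\to0),$$

$$\exp\!\big[-e^{N(\xi^\top w-\lambda)}\big]\longrightarrow \mathbb 1\{\xi^\top w\le\lambda\}\qquad(N\to\infty),$$

where the second limit holds off the boundary hyperplane. All these factors are at most one. Thus $\mathcal E$ is invariant under such *Gaussian factors*. A law in $\mathcal E$ with a positive density can also be conditioned on a non-empty finite intersection of such half-spaces.

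#### Setting the signs among the first $d-1$ weights

Let $n=d-1\ge2$ and $w'=(w_1,\dots,w_n)$. Denote the prescribed signs by $s_{ij}\in\{\pm1\}$. Perform the following steps.

1. Apply Gaussian factors with $\xi=e_i+e_d$ for $i\le n$, and let $\kappa\to\infty$. The covariance becomes $uu^\top/d$, with $u=(1,\dots,1,-1)^\top$.
2. Apply drift with $\theta=\frac12$, followed by the Gaussian factor with $\xi=e_d$ and $\kappa\to\infty$. Now $w_d=0$, and $w'$ has covariance $\frac12I+\frac1{2(d+1)}\mathbf1\mathbf1^\top$.
3. Apply drift with $\theta=\epsilon$. For each pair $i<j\le n$ with $s_{ij}=-1$, apply the Gaussian factor with $\xi=e_i+e_j$ and $\kappa=\epsilon/(d+1)$.

In the resulting law, $w_d\sim\mathcal N(0,1-\epsilon)$ is independent of $w'\sim\mathcal N(0,G)$, where

$$G=I+O(\epsilon),\qquad G_{ij}=\frac{s_{ij}\,\epsilon}{2(d+1)}+O(\epsilon^2)\quad(i\ne j).$$

#### Reshaping the tails

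In $\mathbb R^n$, let $\nu_i=e_i+\mathbf1$ and

$$K_\lambda=\{w':\nu_i^\top w'\le\lambda\text{ for all }i\le n\}.$$

Condition $w'$ on $K_\lambda$, with $\lambda>0$. Let $m(\xi)$ be the mean of this law after reweighting by $e^{\xi^\top w'}$. We show that, for suitable $\epsilon$ and $\lambda$, non-negative combinations of the vectors $m(\xi)-m(0)$ with $\xi\ge0$ fill $\mathbb R^n$.

For $\xi=te_i$, the variable $\omega=w'/t$ has density proportional to

$$\exp\!\big[t^2(\omega_i-\tfrac12\omega^\top G^{-1}\omega)\big]$$

on $K_{\lambda/t}$. As $t\to\infty$, these sets decrease to the convex cone $K_0$, which has non-empty interior. By Laplace's method, $m(te_i)/t$ tends to the unique maximiser $\omega^{(i)}(G)$ of the exponent on $K_0$. This maximiser is continuous in $G$.

For $G=I$, it is the projection of $e_i$ onto $K_0$:

$$\omega^{(i)}(I)=e_i-\frac{2}{n+3}\,\nu_i.$$

Indeed, this vector is the projection onto the $i$-th half-space, and it satisfies the other constraints because $1-2(n+2)/(n+3)<0$. Summing over $i$ gives

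$$\sum_i\omega^{(i)}(I)=-\frac{n-1}{n+3}\,\mathbf1.$$

Since $n\ge2$, this vector and $e_1,\dots,e_n$ positively span $\mathbb R^n$. Positive spanning is stable under small perturbations. Also, $m(e_i)-m(0)\to Ge_i$ and $\operatorname{cov}(w')\to G$ as $\lambda\to\infty$.

Choose first $\epsilon$ small, then $\lambda$ large, and then $t$ large. The covariance of $w'$ has the prescribed signs, and the vectors

$$m(e_i)-m(0)\quad(i\le n),\qquad \frac1t\sum_i\big(m(te_i)-m(0)\big)$$

positively span $\mathbb R^n$.

#### Attaching the last weight

The vector $\operatorname{cov}(w',e^{\xi^\top w'})$ is a positive multiple of $m(\xi)-m(0)$. Hence there is a finite sum $f(w')=\sum_k\kappa_ke^{\xi_k^\top w'}$, with $\kappa_k\ge0$ and $\xi_k\ge0$, such that

$$\operatorname{cov}(w_i,f)=-s_{id}\qquad(i\le n).$$

Reweight by $\exp(-\eta f(w')e^{w_d})$, which is a finite sequence of observations. At $\eta=0$, the weight $w_d$ is independent of $w'$. Differentiating from the right, as dominated convergence permits, gives

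$$\operatorname{cov}_\eta(w_i,w_d)=\eta\,s_{id}\operatorname{cov}(w_d,e^{w_d})+o(\eta).$$

The covariance on the right is positive. For small $\eta>0$, all pairs involving $w_d$ therefore have the prescribed signs, and the other signs persist by continuity. This proves Theorem 4(b). ∎

### 5.3 The filter with a fluctuating bias does not explode

We use the setting of Section 4.3, with $\tilde x=(1,x)$ and $\bar u=\mu^\top\tilde x$. Suppose that a solution ends at a finite time $T$.

The covariance is bounded on $[0,T)$, so $\gamma e^{-\beta\bar u}$ lies between two positive constants. The rate $\gamma$ must be unbounded, since otherwise $\mu$ would be bounded and the solution would continue. Taking the trace of Equation (2) shows that $\int_0^T\gamma|\Sigma\tilde x|^2ds<\infty$.

Choose $t_0<T$ with no spikes in $[t_0,T)$, and let $\bar\gamma_t=\sup_{[t_0,t]}\gamma$. Equation (1) and the Cauchy–Schwarz inequality give

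$$|\mu_t|\le K(t_0)+K_1\sqrt{(T-t_0)\,\bar\gamma_t},$$

where $K_1$ does not depend on $t_0$. By Equation (8),

$$v_t\ge\min\Big\{v_{t_0},\ \frac{q}{a+\sqrt{a^2+q\beta^2\bar\gamma_t}}\Big\}.$$

Whenever $\bar u$ attains its running maximum on $[t_0,t]$, the rate $\gamma_t$ is at least a fixed fraction of $\bar\gamma_t$. We also have $\tilde x^\top\Sigma\tilde x\ge v$. At such times, once $\bar\gamma_t$ is large,

$$\dot{\bar u}\le-\beta\gamma v+K_2(1+|\mu|)\le K'(t_0)-\big(K_3-K_4\sqrt{T-t_0}\big)\sqrt{\bar\gamma_t},$$

with positive constants $K_2,K_3,K_4$ independent of $t_0$. For $t_0$ close to $T$ and $\bar\gamma_t$ large, the right-hand side is negative. This is impossible at a running maximum, so the solution exists for all times. ∎
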